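# Summable Gradients for HTMuon: Improving Convergence via Momentum-Norm Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

`HTMuon` replaces the singular values of the momentum matrix by their $p$-th powers. Pang et al. (2026) proved that it has sample complexity $O(\epsilon^{-4})$, assuming bounded momentum and a batch size equal to the training horizon. We show that a stronger statement holds when the learning rate and the momentum parameter are set by one scalar that tracks the norm of the momentum. With batch size one and no bound on the momentum,

$$\sum_{t=0}^{\infty}\mathbb E\|\nabla f(W_t)\|_{1+p}^4\le C\,L\Delta\,(\sigma^2+L\Delta),$$

where $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma$ the noise level. Hence, for every $\epsilon$, the entire infinite run contains only $O(\epsilon^{-4})$ iterates that are not $\epsilon$-stationary, in expectation. On each fixed problem the sample complexity is $o(\epsilon^{-4})$. If the noise has only a moment of order $\alpha\in(1,2]$, the exponent $4$ becomes $(3\alpha-2)/(\alpha-1)$. The exponent and the dependence on $L$, $\Delta$, $\sigma$ and the rank are optimal. A variant that knows none of $L,\Delta,\sigma$ makes the same series converge almost surely. The results include the `Muon` ($p=0$) and `SGDM` ($p=1$) updates.

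## 1 Introduction

Matrix-based optimizers are increasingly used to train language models. `Muon` (Jordan et al., 2024) takes a momentum matrix $M=U\Sigma V^\top$ and moves along $UV^\top$. Pang et al. (2026) proposed `HTMuon`, which moves along $\rho(M)=U\Sigma^pV^\top$ and so retains part of the spectrum.

Their convergence theorem (Theorem 6.6) considers smooth non-convex $f$ and noise of bounded variance. It uses an adaptive learning rate, momentum parameter $1/\sqrt T$ and batch size $T$. It gives $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(W_t)\|_{1+p}^2=O(1/T)$, with a constant that depends on an assumed bound for the singular values of the momentum. Later work found the minimax sample complexity of `Muon` under heavy-tailed noise (Hübler et al., 2026; Zhang and Lin, 2026).

These guarantees are weaker in kind than the basic guarantee for noiseless gradient descent, $\sum_{t=0}^\infty\|\nabla f(W_t)\|^2\le2L\Delta$. That inequality involves no horizon or target accuracy, and it charges gradients of all sizes to one finite budget. The stochastic bounds control sums that grow polynomially with the length of the run.

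We prove a stochastic counterpart of the gradient descent inequality. We keep the momentum average and the direction $\rho(M)$, and change only how the learning rate and momentum parameter are chosen. The table compares the guarantees under bounded variance after $N$ samples, counting each iterate once per sample drawn there.

| Result | Bound in expectation | Implied bound on samples spent where $\Vert\nabla f\Vert>\epsilon$ |
|---|---|---|
| `Muon` (Hübler et al.; Zhang and Lin) | $\sum\Vert\nabla f\Vert=O(N^{3/4})$ | $O(N^{3/4}\epsilon^{-1})$ |
| `HTMuon` (Pang et al.) | $\sum\Vert\nabla f\Vert^2=O(N^{1/2})$ | $O(N^{1/2}\epsilon^{-2})$ |
| Theorem 5.3, any $p\in[0,1]$ | $\sum\Vert\nabla f\Vert^4=O(1)$ | $O(\epsilon^{-4})$, even for $N=\infty$ |

The bound in the last row implies the other two by Hölder's inequality.

Our contributions are as follows.

- **Summability.** We bound the infinite sum for every power $p$, every batch size and every noise moment $\alpha\in(1,2]$ (Theorem 5.3). This yields the rate of Pang et al. at all horizons at once, under weaker assumptions (Corollary 5.4).
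- **No tuning.** The series converges almost surely even when $L$, $\sigma$ and $\Delta$ are unknown (Theorem 5.5).
- **Optimality.** No stochastic gradient method has a dimension-independent bound with a smaller exponent (Proposition 5.6). Predetermined decaying schedules do not give summability for any exponent (Proposition 3.1).

## 2 Related Work

**Spectral optimizers.** Shen et al. (2025) analyze `Muon` under bounded variance. Fractional spectral powers and Schatten-norm methods are also studied by Qi et al. (2026), Dong and Sawin (2026), and Ma et al. (2026). The closest complexity results are those of Hübler et al. (2026) and Zhang and Lin (2026). They bound the averaged first moment of the gradient norm, with parameters tuned to the horizon, and prove matching lower bounds. We follow Hübler et al. in controlling the noise in an intermediate Schatten norm. The splitting of the momentum error into lag and noise follows Cutkosky and Mehta (2020).

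**Euclidean guarantees.** The complexity $\epsilon^{-4}$ is minimax optimal under bounded variance (Arjevani et al., 2023). Under heavy tails, normalized momentum attains the optimal rate for the averaged gradient norm (Liu and Zhou, 2025). Clipping attains it with high probability for the averaged squared norm (Nguyen et al., 2023). Almost sure results for SGD give $\min_{t\le T}\|\nabla f(W_t)\|^2=o(T^{-1/2+\delta})$ for $\delta>0$ (Sebbouh et al., 2021; Liu and Yuan, 2022). Our results reach $\delta=0$. We know of no earlier bound on the infinite sum at the critical exponent, even in the Euclidean case.

**Adaptive accuracy.** Several ingredients come from this literature. Making the gradient error proportional to the gradient norm is the principle of adaptive sampling (Byrd et al., 2012). Stochastic trust-region methods tie accuracy to a radius that expands and contracts, and use the objective plus the squared radius as a potential (Chen et al., 2018; Blanchet et al., 2019). They use function estimates and varying sample sizes, which we do not. Andrew et al. (2021) track a quantile of norms by multiplicative updates. Our tuning-free variant borrows the accumulator of AdaGrad-Norm (Ward et al., 2019).

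## 3 Motivation for Norm Tracking

### 3.1 Decaying Schedules Do Not Give Summable Gradients

The usual way to suppress noise is to decrease the learning rate or increase the batch size over time. A run that meets a steep region late then spends many samples crossing it.

**Proposition 3.1** (Proof in Appendix A.5). *Fix $p\in[0,1]$ and deterministic sequences of bounded learning rates $\eta_t>0$, momentum parameters $\beta_t\in[0,1)$ and batch sizes $B_t$, with $\eta_t/B_t\to0$. There is a function $f:\mathbb R\to\mathbb R$, bounded below and with $1$-Lipschitz derivative, on which `HTMuon` with exact gradients satisfies*

$$\sum_tB_t|f'(w_t)|^k=\infty\qquad\text{for every }k>0.$$

On scalars, the adaptive rule of Pang et al. reduces to $p=1$ and $\eta_t=1/L$. The proposition therefore also covers that rule with growing batches.

### 3.2 Matching the Averaging Window to the Gradient

The following heuristic explains the exponent $4$. If the gradient has norm $x<\sigma$, about $\sigma^2/x^2$ samples determine a descent direction, and following it lowers $f$ by about $x^2/L$. Each sample thus buys a decrease of about $x^4/(L\sigma^2)$, and the total decrease is at most $\Delta$.

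The obstacle is that $x$ is unknown. An underestimate makes the averaging window too long and stalls the method where the gradient is large. An overestimate, which one outlier can cause, makes the steps too long. We therefore let the estimate of $x$ change by only a small constant factor per averaging window.

## 4 Methodology

Let $\alpha\in(1,2]$ be the order of the noise moment, and set

$$\kappa=\frac{\alpha}{\alpha-1}\ge2,\qquad a=\frac1{100\kappa^2},\qquad c=\frac a2 .$$

In Algorithm 1, the scalar $R_t$ estimates the gradient norm and the momentum parameter is $1-\theta_t$. The positive numbers $\hat L_t,\hat\sigma_t$ are specified in each theorem. The map $\rho$ uses the compact SVD.

**Algorithm 1: `HTMuon` with norm tracking**

**Input:** weights $W_0\in\mathbb R^{m\times n}$, power $p\in[0,1]$, batch size $B\ge1$, scale $R_0>0$. Set $M_0=0$.

**For** $t=0,1,2,\dots$:

1. Set $\theta_t=\min\{1,\;B\,(R_t/(4000\hat\sigma_t))^{\kappa}\}$.
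2. Set $W_{t+1}=W_t-\eta_t\rho(M_t)$, where $\eta_t=c\,\theta_tR_t/(\hat L_t\|M_t\|_{1+p}^p)$. If $M_t=0$, set $W_{t+1}=W_t$.
3. If $\|M_t\|_{1+p}>R_t$, set $R_{t+1}=e^{a\theta_t}R_t$ (an *up step*). Otherwise set $R_{t+1}=e^{-a\theta_t}R_t$ (a *down step*).
4. Let $G_{t+1}$ be the mean of $B$ fresh independent stochastic gradients at $W_{t+1}$.
5. Set $M_{t+1}=(1-\theta_t)M_t+\theta_tG_{t+1}$.

The norm in lines 2 and 3 is read off the singular values that `HTMuon` already computes.

## 5 Theoretical Analysis

**Notation.** We write $\|\cdot\|_k$ for the Schatten-$k$ norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Let $q=1+1/p\in[2,\infty]$, so that $\|\cdot\|_q$ is dual to $\|\cdot\|_{1+p}$. Put $r=\min\{m,n\}$ and $r_p=r^{(1-p)/(1+p)}$. Noise is measured in the norm

$$\|X\|_\circ=r^{\frac1{1+p}-\frac1v}\|X\|_v,\qquad v=\max\{\alpha,1+p\}.$$

Hölder's inequality gives $\|X\|_{1+p}\le\|X\|_\circ\le\sqrt{r_p}\,\|X\|_F$. Constants $C_\alpha,c_\alpha>0$ depend only on $\alpha$ and may change between occurrences.

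### 5.1 Convergence Analysis

Let $f^*=\inf f>-\infty$, and let $\Delta>0$ satisfy $f(W_0)-f^*\le\Delta$.

**Assumption 5.1** (Smoothness). *For all $W,W'$, we have $\|\nabla f(W)-\nabla f(W')\|_{1+p}\le L\|W-W'\|_q$.*

**Assumption 5.2** (Noise). *For some $\sigma>0$ and all $W$, the stochastic gradient satisfies $\mathbb E\,G(W;\xi)=\nabla f(W)$ and $\mathbb E\|G(W;\xi)-\nabla f(W)\|_\circ^\alpha\le\sigma^\alpha$.*

Pang et al. assume Frobenius smoothness with constant $L_F$ and Frobenius variance at most $\sigma_F^2$. Since $\|X\|_F\le\sqrt{r_p}\|X\|_q$, their assumptions imply ours with

$$\alpha=2,\qquad L=r_pL_F,\qquad \sigma^2=r_p\sigma_F^2. \tag{1}$$

**Theorem 5.3** (Summable gradients). *Under Assumptions 5.1 and 5.2, run Algorithm 1 with $\hat L_t=L$ and $\hat\sigma_t=\sigma$. Write $x_t=\|\nabla f(W_t)\|_{1+p}$ and $\mathcal E=L\Delta+R_0^2+x_0^{\kappa+2}/R_0^\kappa$. Then*

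$$\sum_{t=0}^\infty\mathbb E\min\Big\{x_t^2,\ \frac{B\,x_t^{\kappa+2}}{\sigma^\kappa}\Big\}\le C_\alpha\mathcal E \tag{2}$$

*and*

$$\sum_{t=0}^\infty\mathbb E\,x_t^{\kappa+2}\le C_\alpha\mathcal E\Big(\frac{\sigma^\kappa}B+\mathcal E^{\kappa/2}\Big). \tag{3}$$

*The choice $R_0=\sqrt{2L\Delta}$ gives $\mathcal E\le5L\Delta$.*

The exponent is $\kappa+2=(3\alpha-2)/(\alpha-1)\ge4$. So (3) controls a high moment of the true gradients, although the noise may have infinite variance and is never clipped.

**Corollary 5.4.** *In Theorem 5.3, take $R_0=\sqrt{2L\Delta}$.*

*(a) For every $\epsilon>0$,*

$$\mathbb E\,\#\{t\ge0:x_t>\epsilon\}\le C_\alpha\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^\kappa}{B\epsilon^\kappa}\Big).$$

*(b) For every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\,x_t^2\le C_\alpha\bigg[\frac{L\Delta}T+\Big(\frac{L\Delta\sigma^\kappa}{BT}\Big)^{2/(\kappa+2)}\bigg].$$

*(c) On each fixed problem, $x_t\to0$ and $\frac1T\sum_{t<T}x_t^2=o(T^{-2/(\kappa+2)})$, both almost surely and in expectation.*

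The proofs are in Appendix A.3. In the setting (1), part (b) reads

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_{1+p}^2\le C\,r_p\bigg(\frac{L_F\Delta}T+\sigma_F\sqrt{\frac{L_F\Delta}{BT}}\bigg).$$

For $B=T$ this is the rate of Pang et al., without their bound on the momentum or the term that it contributes. For $B=1$, part (c) gives sample complexity $o(\epsilon^{-4})$ on each fixed problem. This is compatible with the minimax lower bound, whose hard instance depends on $\epsilon$.

For $p=0$ and nuclear-norm noise level $\sigma_*$, we may take $\sigma^\kappa=r\sigma_*^\kappa$. With $B=1$, the leading term in (a) is then $rL\Delta\sigma_*^\kappa\epsilon^{-\kappa-2}$. Hübler et al. and Zhang and Lin identify this as the cost of finding one $\epsilon$-stationary point. Here it bounds the number of all iterates that fail to be $\epsilon$-stationary.

### 5.2 Convergence Without Problem Constants

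**Theorem 5.5** (Tuning-free summability). *Choose any $R_0,\hat L_0,\hat\sigma_0>0$, and run Algorithm 1 with*

$$S_t=R_0^2+\sum_{i<t}\theta_iR_i^2,\qquad \hat L_t=\hat L_0\sqrt{S_t/S_0},\qquad\hat\sigma_t=\hat\sigma_0\sqrt{S_t/S_0}.$$

*Under Assumptions 5.1 and 5.2, almost surely*

$$\sum_{t=0}^\infty\|\nabla f(W_t)\|_{1+p}^{\kappa+2}<\infty.$$

*If the assumptions hold only on each ball, with constants depending on the ball, the conclusion holds almost surely on the event that $(W_t)$ is bounded.*

The proof is in Appendix A.4. The almost sure conclusions of Corollary 5.4(c) follow for this variant too, since they use only summability.

### 5.3 Optimality

The next statement is a consequence of the lower bound of Zhang and Lin (2026).

**Proposition 5.6.** *Fix $r,p,\alpha,L,\Delta,\sigma$ and $k\ge1$. For every sufficiently small $\epsilon$, there is $n\ge r$ with the following property. For every randomized algorithm on $\mathbb R^{r\times n}$ that starts at $0$ and observes only one stochastic gradient at each query $W_t$, some problem satisfying our assumptions has*

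$$\sum_t\mathbb E\|\nabla f(W_t)\|_{1+p}^k\ge c_\alpha L\Delta\sigma^\kappa\epsilon^{\,k-\kappa-2}.$$

*For $\alpha=2$, that problem also satisfies the Frobenius assumptions, with constants related by (1).*

The proof is in Appendix A.5. Letting $\epsilon\to0$ rules out a bound uniform in $n$ for any $k<\kappa+2$. Taking $k=\kappa+2$ shows that the first term of (3) is necessary for $B=1$, including its rank factor under (1). The second term is necessary because $x_0^2$ can equal $2L\Delta$.

## 6 Conclusion

Tracking the norm of the momentum with one scalar gives `HTMuon` a single inequality that covers the whole run. Its exponent is optimal. It implies the minimax rate at every horizon, a strictly faster rate on each fixed problem, and almost sure convergence of the gradients to zero.

## Limitations

The theorems concern the parameter rule in Algorithm 1, which differs from the rule of Pang et al. and from the schedules used in their experiments. Both variants need a valid moment order $\alpha$, and Theorem 5.5 gives no explicit bound. We do not treat weight decay, and Theorem 5.3 does not cover $(L_0,L_1)$-smoothness or noise that grows with the gradient. The numerical constants are conservative, and we report no experiments.

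## Appendix A: Proofs

### A.1 Notation and Standard Facts

Write $|X|=\|X\|_{1+p}$, $g_t=\nabla f(W_t)$ and $x_t=|g_t|$. Let $\mathbb E_t$ denote expectation given the samples in $G_1,\dots,G_t$. These samples determine $M_t$, $W_{t+1}$ and $R_{t+1}$. Within one step we drop the index $t$ and write a subscript $+$ for time $t+1$.

Put $h=\kappa a=1/(100\kappa)$. Then $a\le h/2$, $h\le1/200$ and $c\le1/800$. We use $e^z\le1+1.1z$ and $e^{-z}\le1-0.9z$ for $0\le z\le1/8$.

**Smoothness.** Integrating Assumption 5.1 along a segment gives the first inequality below. Minimizing its right side over $X$ gives the second:

$$f(W+X)\le f(W)+\langle\nabla f(W),X\rangle+\tfrac L2\|X\|_q^2,\qquad|\nabla f(W)|^2\le2L(f(W)-f^*). \tag{4}$$

**The direction.** Let $D=\rho(M)/|M|^p$, with $D=0$ if $M=0$. Then $\|D\|_q\le1$ and $\langle M,D\rangle=|M|$. We use only

$$W_+=W-\frac{c\theta R}{\hat L}D,\qquad\|D\|_q\le1,\qquad\langle M,D\rangle\ge\tfrac34|M|. \tag{5}$$

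The theorems therefore also hold for any approximate direction, computed from $M$, that satisfies (5).

**Noise moments.** McCarthy (1967) proved that $\|X+Y\|_v^v+\|X-Y\|_v^v\le2(\|X\|_v^v+\|Y\|_v^v)$ for $1\le v\le2$. The function $z\mapsto z^{\alpha/v}$ is concave and subadditive, so the same inequality holds with exponent $\alpha$ on each norm. For fixed $X$ and centered $Y$, Jensen's inequality gives $\mathbb E\|X-Y\|_\circ^\alpha\ge\|X\|_\circ^\alpha$. Hence

$$\mathbb E\|X+Y\|_\circ^\alpha\le\|X\|_\circ^\alpha+2\,\mathbb E\|Y\|_\circ^\alpha. \tag{6}$$

**The Robbins–Siegmund theorem (1971).** Suppose $J_t,d_t,m_t\ge0$ are adapted and $\mathbb E_tJ_{t+1}\le J_t-d_t+m_t$. Then $\sum_td_t<\infty$ almost surely on the event $\{\sum_tm_t<\infty\}$.

### A.2 One-Step Estimates

Decompose $M_t-g_t=X_t+Y_t$ into lag and noise, where $X_0=-g_0$, $Y_0=0$ and

$$X_+=(1-\theta)(X+g-g_+),\qquad Y_+=(1-\theta)Y+\theta(G_+-g_+).$$

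Fix $\Lambda\ge1$. Call a time $t$ *$\Lambda$-valid* if $L\le\Lambda\hat L_t$ and $\sigma\le\Lambda\hat\sigma_t$. Theorem 5.3 needs only $\Lambda=1$. At every time define

$$b=\frac{|X|}\Lambda,\qquad y=\frac{\|Y\|_\circ}\Lambda,\qquad\nu=\frac R{2000},\qquad V=b+(\nu^\alpha+y^\alpha)^{1/\alpha},$$

$$u=\frac x{2\Lambda R},\qquad P=R^2u^{\kappa+2},\qquad Z=R(1+u^{\kappa+1}).$$

Thus $|M-g|\le\Lambda V$. We use three potentials,

$$A=\frac{R^2}{4a},\qquad H=\frac P{15h},\qquad Q=ZV.$$

They pay, respectively, for overestimating the gradient, for underestimating it, and for the momentum error. For each fixed $t$, the variables $W_t$, $R_t$ and $1/R_t$ are bounded and $V_t$ is integrable, so all the potentials are integrable.

With $z=uR=x/(2\Lambda)$, we have

$$\theta(R^2+P)\ge z^2\min\{1,B(z/(4000\hat\sigma))^\kappa\}. \tag{7}$$

Indeed, the right side is at most $\theta R^2$ if $u\le1$, and at most $u^{\kappa+2}\theta R^2=\theta P$ if $u>1$.

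At a $\Lambda$-valid time, (5) gives $|g_+-g|\le\Lambda c\theta R$. Setting $s=c\theta/2$, we obtain

$$b_+\le(1-\theta)b+c\theta R,\qquad u_+\le\frac R{R_+}(u+s),\qquad(\kappa+2)s\le\frac{h\theta}2,\qquad s\le\frac{h\theta}8. \tag{8}$$

For $k\ge1$, convexity applied to the points $u$ and $1$ gives

$$(u+s)^k\le(1+s)^{k-1}(u^k+s)\le e^{ks}(u^k+s). \tag{9}$$

**Lemma A.1** (Momentum error). *At a $\Lambda$-valid time,*

$$\mathbb E_tQ_+-Q\le\theta\Big(-0.49\,Q+\frac{R^2+P}{150}\Big).$$

**Proof.** Apply (6) to the $B$ new samples one at a time. Since $\sigma/\Lambda\le\hat\sigma$ and $(\theta/B)^{\alpha-1}\le(R/(4000\hat\sigma))^\alpha$,

$$\mathbb E_ty_+^\alpha\le(1-\theta)^\alpha y^\alpha+2B(\theta\hat\sigma/B)^\alpha\le(1-\theta)y^\alpha+\theta\nu^\alpha.$$

Let $\bar y=(\nu^\alpha+y^\alpha)^{1/\alpha}\ge\nu$. Bounding the concave function $z^{1/\alpha}$ by its tangent at $\bar y^\alpha$ gives

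$$\mathbb E_t(\nu^\alpha+y_+^\alpha)^{1/\alpha}\le\bar y+\frac\theta\alpha\bar y^{1-\alpha}(2\nu^\alpha-\bar y^\alpha)\le\Big(1-\frac\theta2\Big)\bar y+2\theta\nu.$$

Replacing $\nu$ by $\nu_+$ on the left adds at most $|\nu_+-\nu|\le\theta\nu$. Together with (8), this yields

$$\mathbb E_tV_+\le(1-\theta/2)V+\theta(3\nu+cR)\le(1-\theta/2)V+0.003\,\theta R.$$

Both $R_+/R$ and $(R/R_+)^\kappa$ are at most $e^{h\theta}$. By (8) and (9),

$$Z_+\le e^{h\theta}R\big(1+(u+s)^{\kappa+1}\big)\le e^{h\theta+(\kappa+2)s}Z\le e^{3h\theta/2}Z\le(1+0.01\theta)Z.$$

The variable $Z_+$ is determined before the new samples are drawn. Therefore

$$\mathbb E_tQ_+=Z_+\mathbb E_tV_+\le(1-0.49\theta)Q+0.00303\,\theta ZR.$$

Finally, $ZR=R^2(1+u^{\kappa+1})\le2(R^2+P)$. $\square$

**Lemma A.2** (Tracking). *At a $\Lambda$-valid time,*

$$H_+-H\le\theta\big(-0.03P+0.16R^2+Ru^{\kappa+1}V\big)$$

*and*

$$H_+-H\le\theta\big(1.65\,hH+R^2/60\big).$$

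**Proof.** By (8) and (9), $P_+\le(R/R_+)^\kappa e^{h\theta/2}(P+sR^2)$. The factor $(R/R_+)^\kappa$ equals $e^{-h\theta}$ on an up step and $e^{h\theta}$ on a down step. Thus

$$P_+-P\le\begin{cases}h\theta\,(-0.45P+R^2/4)&\text{on an up step},\\ h\theta\,(1.65P+R^2/4)&\text{on a down step}.\end{cases}$$

Dividing by $15h$ proves the second claim.

On a down step $|M|\le R$, so $2\Lambda uR=x\le R+\Lambda V$. It follows that $u\le\max\{1,V/R\}$, and hence $P\le R^2+Ru^{\kappa+1}V$. Write $1.65P=-0.45P+2.1P$ and apply this bound to the last term. On either kind of step we get

$$P_+-P\le h\theta\big(-0.45P+2.35R^2+2.1Ru^{\kappa+1}V\big).$$

Dividing by $15h$ proves the first claim. $\square$

**Lemma A.3** (Descent). *Take $\Lambda=1$. At a $1$-valid time,*

$$\frac{\hat L}c\big(f(W_+)-f(W)\big)+(A_++H_+)-(A+H)\le\theta\big(-0.03(R^2+P)+Q\big).$$

**Proof.** By (4), (5) and $L\le\hat L$,

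$$\frac{\hat L}c\big(f(W_+)-f(W)\big)\le\theta\Big(-R\langle g,D\rangle+\frac c2R^2\Big). \tag{10}$$

Also $\langle g,D\rangle\ge\frac34|M|-V$. On an up step, $|M|>R$ and $A_+-A\le0.55\,\theta R^2$. On a down step, $A_+-A\le-0.45\,\theta R^2$. In both cases,

$$\frac{\hat L}c\big(f(W_+)-f(W)\big)+A_+-A\le\theta(-0.19R^2+RV).$$

Add the first inequality of Lemma A.2 and use $RV+Ru^{\kappa+1}V=Q$. $\square$

### A.3 Convergence Analysis

**Proof of Theorem 5.3.** Take $\Lambda=1$, so that every time is valid. Put

$$F=\frac Lc\big(f(W)-f^*\big),\qquad K=F+A+H.$$

The variable $K_+$ is determined before $G_+$ is drawn.

*Step 1: $K$ grows slowly on every sample path.* By (4), $x^2\le2cF$. So (10) gives

$$F_+-F\le\theta(Rx+cR^2/2)\le\theta(x^2/2+R^2)\le\theta(cF+4aA).$$

We also have $A_+-A\le2.2a\theta A$, and Lemma A.2 gives $H_+-H\le\theta(1.65hH+aA/15)$. Since $a\le h/2$, adding these yields $K_+\le(1+4h\theta)K$. For $0\le\gamma\le\kappa/2$ we have $4h\gamma\le0.02$, and therefore

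$$K^\gamma\ge(1-0.02\theta)K_+^\gamma. \tag{11}$$

*Step 2: a family of supermartingales.* For such $\gamma$, define

$$\Phi=\frac{K^{1+\gamma}}{1+\gamma}+3K^\gamma Q\ge0.$$

By convexity, the first term increases by at most $K_+^\gamma(K_+-K)$ in one step. Using (11) and Lemmas A.1 and A.3,

$$\begin{aligned}
\mathbb E_t\Phi_+-\Phi&\le K_+^\gamma\big[(K_+-K)+3(\mathbb E_tQ_+-Q)+0.06\,\theta Q\big]\\
&\le K_+^\gamma\,\theta\big[(-0.03+0.02)(R^2+P)+(1-1.47+0.06)Q\big]\\
&\le-0.01\,K_+^\gamma\,\theta(R^2+P).
\end{aligned}$$

Since $x\le x_++cR\le x_++R_+$, we have $x^2\le2x_+^2+2R_+^2\le K_+$. Summing over $t$ and applying (7) gives

$$\sum_{t=0}^\infty\mathbb E\big[x_t^{2\gamma}\varphi(x_t)\big]\le400\cdot8000^\kappa\,\Phi_0,\qquad\varphi(x)=\min\{x^2,Bx^{\kappa+2}/\sigma^\kappa\}. \tag{12}$$

*Step 3: the initial value.* We have $P_0\le x_0^{\kappa+2}/R_0^\kappa$, so $K_0\le200\kappa^2\mathcal E$. Also $V_0=x_0+\nu_0\le2R_0(1+u_0)$, so

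$$Q_0\le2R_0^2(1+u_0^{\kappa+1})(1+u_0)\le4(R_0^2+P_0)\le4\mathcal E.$$

Hence $\Phi_0\le C_\alpha\mathcal E^{1+\gamma}$.

Taking $\gamma=0$ in (12) proves (2). Since $x^{\kappa+2}\le(\sigma^\kappa/B+x^\kappa)\varphi(x)$, the cases $\gamma=0$ and $\gamma=\kappa/2$ together prove (3). The last claim follows from $x_0^2\le2L\Delta$. $\square$

**Proof of Corollary 5.4.** Part (a) follows from (2) and $\mathbf 1\{x>\epsilon\}\le\varphi(x)/\varphi(\epsilon)$.

For (b), apply (2) to the inequality

$$x^2\le\epsilon^2+\Big(1+\frac{\sigma^\kappa}{B\epsilon^\kappa}\Big)\varphi(x),\qquad\text{with }\epsilon^{\kappa+2}=\frac{L\Delta\sigma^\kappa}{BT}.$$

For (c), let $k=\kappa+2$, and let $z_t\ge0$ satisfy $\sum_tz_t^k<\infty$. Then $z_t\to0$. For each fixed $T_0$, Hölder's inequality and $k>2$ give

$$\limsup_{T\to\infty}T^{2/k-1}\sum_{t<T}z_t^2\le\Big(\sum_{t\ge T_0}z_t^k\Big)^{2/k}.$$

The right side tends to zero as $T_0\to\infty$. By (3), this argument applies almost surely to $z_t=x_t$. It also applies to $z_t=(\mathbb Ex_t^k)^{1/k}\ge(\mathbb Ex_t^2)^{1/2}$. $\square$

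### A.4 Convergence Without Problem Constants

**Proof of Theorem 5.5.** Let $\Lambda_0=\max\{1,L/\hat L_0,\sigma/\hat\sigma_0\}$.

*Step 1: $S_\infty<\infty$ almost surely.* If no time is $1$-valid, then $S_t\le\Lambda_0^2S_0$ for all $t$. Otherwise, fix $t_0$ and work on the event that $t_0$ is $1$-valid. This event is determined at time $t_0$, and on it all later times are $1$-valid.

Using the potentials with $\Lambda=1$, set

$$J_t=\frac{f(W_t)-f^*}c+\frac{A_t+H_t+3Q_t}{\hat L_t}\ge0.$$

Since $\hat L_{t+1}\ge\hat L_t$, Lemmas A.1 and A.3 give

$$\mathbb E_tJ_{t+1}\le J_t-0.01\,\theta_tR_t^2/\hat L_t\qquad(t\ge t_0).$$

By the Robbins–Siegmund theorem, $\sum_{t\ge t_0}(S_{t+1}-S_t)/\sqrt{S_t}$ is almost surely finite. This sum is at least $2(\sqrt{S_\infty}-\sqrt{S_{t_0}})$. A countable union over $t_0$ completes the step.

*Step 2: the gradients are summable.* Now use the potentials with $\Lambda=\Lambda_0$, for which every time is valid. Since $Ru^{\kappa+1}V\le Q$, Lemmas A.1 and A.2 give

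$$\mathbb E_t(H_++3Q_+)\le H+3Q-0.01\,\theta P+0.18\,\theta R^2.$$

Step 1 says that $\sum_t\theta_tR_t^2<\infty$. The Robbins–Siegmund theorem then gives $\sum_t\theta_tP_t<\infty$ almost surely. Step 1 also gives $\sup_t\hat\sigma_t<\infty$, so (7) yields $\sum_t\min\{x_t^2,x_t^{\kappa+2}\}<\infty$. Only finitely many $x_t$ can exceed $1$, and hence $\sum_tx_t^{\kappa+2}<\infty$.

*Step 3: localization.* Fix a closed ball of integer radius about $W_0$, and use its constants $L,\sigma$. Let $\chi_t$ be the indicator that $W_0,\dots,W_t$ all lie in the ball. The lemmas use smoothness only on the segment $[W_t,W_{t+1}]$ and the noise bound only at $W_{t+1}$. They therefore apply when $\chi_{t+1}=1$.

The indicator $\chi_{t+1}\le\chi_t$ is known at time $t$. Each inequality $\mathbb E_tJ_{t+1}\le J_t-d_t+m_t$ above thus becomes

$$\mathbb E_t[\chi_{t+1}J_{t+1}]\le\chi_tJ_t-\chi_{t+1}d_t+\chi_{t+1}m_t.$$

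Steps 1 and 2 now apply on the event that the iterates never leave the ball. Take the union over radii. $\square$

### A.5 Lower Bounds

**Proof of Proposition 3.1.** By translation, assume that the run starts at $0$, with zero momentum. Let $\bar\eta=\sup_t\eta_t$. For $i\ge1$, choose $t_i$ such that $\eta_t\le2^{-i^2}B_t$ for all $t\ge t_i$. Choose $z_i>\sum_{t<t_i}\eta_t$, and let $I_i=[z_i,z_i+\bar\eta+1]$. Define

$$\phi(w)=\max\Big\{e^{-|w|},\ \sup_i\big(2^{-i}-\operatorname{dist}(w,I_i)\big)\Big\},\qquad f(w)=\int_w^\infty\phi.$$

The function $\phi$ is integrable and $1$-Lipschitz, with values in $(0,1]$. So $f\ge0$, and $f'=-\phi$ is $1$-Lipschitz. The momentum stays in $[-1,0]$, which gives $0\le w_{t+1}-w_t\le\eta_t$.

If $(w_t)$ is bounded, it converges to a point where $\phi>0$, and the series diverges.

Otherwise the run crosses every $I_i$, and it can be in $I_i$ only at times $t\ge t_i$. Its first iterate in $I_i$ lies within $\bar\eta$ of $z_i$, so $\sum_{t:w_t\in I_i}\eta_t\ge1$. Therefore

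$$\sum_tB_t|f'(w_t)|^k\ge2^{-ik}\sum_{t:w_t\in I_i}B_t\ge2^{i^2-ik}.$$

Let $i\to\infty$. $\square$

**Proof of Proposition 5.6.** We use Theorem 3.1 of Zhang and Lin (2026) for matrices with one row, where it gives the following Euclidean statement.

> For sufficiently small $\epsilon$ and sufficiently large $d$, there are a distribution over $L$-smooth functions $\psi:\mathbb R^d\to\mathbb R$ with $\psi(0)-\inf\psi\le\Delta$, and an unbiased gradient oracle with central $\alpha$-th moment at most $\sigma^\alpha$, with the following property. For every randomized algorithm that uses only this oracle, each of the first $c_\alpha L\Delta\sigma^\kappa\epsilon^{-\kappa-2}$ queries $z_t$ satisfies $\mathbb E\|\nabla\psi(z_t)\|_2>\epsilon$. The expectation includes the draw of $\psi$.

Let $n=rd$ and define

$$\iota(z)=r^{-1/(1+p)}\,[\,z_1I_r\ \cdots\ z_dI_r\,]\in\mathbb R^{r\times n}.$$

All $r$ singular values of $\iota(z)$ equal $r^{-1/(1+p)}\|z\|_2$. Hence

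$$|\iota(z)|=\|\iota(z)\|_\circ=\|z\|_2,\qquad\|\iota(z)\|_F=\|z\|_2/\sqrt{r_p}.$$

By duality, the adjoint satisfies $\|\iota^*W\|_2\le\|W\|_q$ and $\|\iota^*W\|_2\le\|W\|_F/\sqrt{r_p}$.

Set $f=\psi\circ\iota^*$. Answer a query $W$ by applying $\iota$ to the vector oracle's answer at $\iota^*W$. The identities above verify Assumptions 5.1 and 5.2. They also give Frobenius smoothness with constant $L/r_p$ and Frobenius noise level $\sigma/\sqrt{r_p}$.

A matrix algorithm induces a vector algorithm with queries $z_t=\iota^*W_t$, and $|\nabla f(W_t)|=\|\nabla\psi(z_t)\|_2$. By Jensen's inequality, each of the first $c_\alpha L\Delta\sigma^\kappa\epsilon^{-\kappa-2}$ queries has $\mathbb E|\nabla f(W_t)|^k\ge\epsilon^k$. The claimed bound therefore holds on average over $\psi$, and so it holds for some $\psi$. $\square$
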